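\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\hil}{\mathcal H}
\newcommand{\St}{\mathcal S}
\newcommand{\X}{\mathcal X}
\newcommand{\Pf}{\mathcal P_f}
\newcommand{\bC}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Regularized sandwiched R\'enyi information\\ below order one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sandwiched R\'enyi mutual information, optimized over the state of the second system, is
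additive for orders $\alpha\ge 1/2$. We determine its regularization for the remaining orders
$0<\alpha<1/2$, for all finite-dimensional systems. For classical-quantum channels the answer
follows from a single-shot bound. With output dimension $d$, the sandwiched $\alpha$-capacity
differs from $\alpha/(1-\alpha)$ times the capacity of order $1/2$ by at most $\log\log d+O(1)$,
and this is optimal up to an additive constant depending on $\alpha$. As a consequence, additivity
fails at every $\alpha<1/2$ for every non-constant channel with finitely many inputs and invertible
outputs, even a classical one. For general bipartite states the violation of additivity can be of
order $\log d$, but the regularized mutual information and conditional entropy still have
single-letter formulas. We also show that for $\alpha<1/2$ and large $d$, no bound on the number
of inputs can be imposed in the definition of the capacity.
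\end{abstract}

\section{Introduction}

The R\'enyi divergences of probability distributions have several extensions to quantum states.
The \emph{sandwiched} extension \cite{MDSFT,WWY} is given, for a state $\rho$, a positive
semidefinite $\sigma$, and $\alpha\in(0,1)$, by
\begin{equation}\label{eq:def}
D_\alpha^*(\rho\|\sigma):=\frac{1}{\alpha-1}\log Q_\alpha^*(\rho\|\sigma),\qquad
Q_\alpha^*(\rho\|\sigma):=
\Tr\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha .
\end{equation}
At $\alpha=1/2$, the quantity $Q_\alpha^*$ is the fidelity
$F(\rho,\sigma):=\|\rho^{1/2}\sigma^{1/2}\|_1$. A classical-quantum channel $W$ and a finitely
supported input distribution $p$ determine the $\alpha$-mutual information and the
$\alpha$-capacity
\begin{equation}\label{eq:chi}
\chi_\alpha^*(W,p):=\frac{1}{\alpha-1}\log\max_{\sigma}\sum_x p(x)Q_\alpha^*(W(x)\|\sigma),
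\qquad \chi_\alpha^*(W):=\sup_p\chi_\alpha^*(W,p),
\end{equation}
where $\sigma$ runs over the states of the output system.

Mosonyi \cite{M} used the subadditivity of $Q_\alpha^*$, which holds for every $\alpha\in(0,1)$,
to prove coding theorems for compound problems, and he studied \eqref{eq:chi} for all positive
orders. Two points in that paper lead to our question. The identity
\begin{equation}\label{eq:add}
\chi_\alpha^*(W^{\otimes n},p^{\otimes n})=n\chi_\alpha^*(W,p)
\end{equation}
is quoted in \cite[Section IV-C]{M} with no range specified for $\alpha$, whereas its proofs
\cite{Beigi,HT} need $\alpha\ge1/2$. (The coding theorems of \cite{M} do not depend on it.)
Moreover, \cite[Section III-C]{M} leaves open whether the supremum in \eqref{eq:chi} can be
restricted to a bounded number of inputs.

Later work gave operational meanings to sandwiched information quantities: for $\alpha>1$ in the
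strong converse exponent \cite{MO17,MO21}, and for $1/2\le\alpha<1$ in the error exponent of
universal coding \cite{WHMC}. Below $1/2$, the divergence is not monotone under quantum operations
\cite{MDSFT,BFT}, and the maximization in \eqref{eq:chi} is no longer a concave problem.
We know of no earlier result on its many-copy behaviour in this range.

Our aim is to find what replaces \eqref{eq:add} when $0<\alpha<1/2$. For a finite-dimensional
output and an arbitrary input alphabet, we prove that
\begin{align}
\lim_{n\to\infty}\frac1n\chi_\alpha^*(W^{\otimes n},p^{\otimes n})
&=\frac{1}{\alpha-1}\log\max_\sigma\sum_xp(x)F(W(x),\sigma)^{2\alpha},\label{eq:intro1}\\
\lim_{n\to\infty}\frac1n\chi_\alpha^*(W^{\otimes n})
&=\frac{\alpha}{1-\alpha}\,\chi_{1/2}^*(W).\label{eq:intro2}
\end{align}
Thus one number determines all the regularized capacities of order at most $1/2$. This is nearly
true before regularization: in output dimension $d$, the largest possible value of
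$\chi_\alpha^*(W)-\frac{\alpha}{1-\alpha}\chi_{1/2}^*(W)$ is $\log\log d+O_\alpha(1)$.

When both systems are quantum, the effect of regularization can be much larger, but it can still
be evaluated. If $\psi\in\hil_A\otimes\hil_B\otimes\hil_C$ purifies $\rho_{AB}$, then the
regularization of the conditional entropy
$H_\alpha^*(A|B)_\rho:=-\inf_\sigma D_\alpha^*(\rho_{AB}\|I_A\otimes\sigma_B)$ is
\begin{equation}\label{eq:intro3}
\frac{\alpha}{1-\alpha}\log\;\inf_{0<s<\frac1\alpha-2}\;\inf_{\omega,\eta}\;\max_{\sigma}\;
\big\langle\psi,\big(\omega_A^{-s}\otimes\sigma_B\otimes\eta_C^{\,s+1-1/\alpha}\big)\psi\big\rangle,
\end{equation}
where $\omega,\sigma,\eta$ are single-copy states, with $\omega$ and $\eta$ invertible.
The mutual information has a formula of the same kind.

The proofs of the two cases have a common outline:
\begin{enumerate}
\item H\"older's inequality bounds the optimized $Q_\alpha^*$ from above by a quantity that
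behaves well under tensor powers.
\item We take a state $\sigma$ that is optimal for this bound, and replace it by a weighted sum of
rank-one operators built from independent Gaussian vectors with covariance $\sigma$.
\item The subadditivity inequality used in \cite{M} controls the normalization of this random
operator, and a second moment estimate shows that the operator nearly attains the bound.
\end{enumerate}

Several of these ideas have earlier sources. For pure outputs, one Gaussian vector suffices, and
the second step is the rounding method behind the little Grothendieck inequality \cite{Nesterov}.
Our second moment estimate is the one used in state merging \cite{HOW}; see also \cite{SVW}.
The optimization over $s$ in \eqref{eq:intro3} resembles the entropic formulas for asymptotic ranks
of tensors \cite{Strassen,CLZ}, and R\'enyi-type functionals of that kind are studied in
\cite{Vrana}. Finally, Theorem \ref{thm:general} evaluates regularized Schatten $q\to\alpha$
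quasi-norms of completely positive maps, on positive inputs, for $\alpha\le q<1$. For
$1\le\alpha\le q$ the corresponding norms are multiplicative \cite{DJKR}.

Section \ref{sec:prelim} lists the tools we need. Section \ref{sec:renyi} contains the single-shot
results, whose main ingredient is Lemma \ref{lem:random}, and answers the question about the
number of inputs. Section \ref{sec:reg} proves the regularization theorems, first for channels
and then for bipartite states.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $\St(\hil)$ for
the set of states on $\hil$, and $\sigma^0$ for the support projection of $\sigma\ge0$.
A \emph{channel} is a map $W:\X\to\St(\hil)$ on an arbitrary non-empty set $\X$, and
$(W_1\otimes W_2)(x_1,x_2):=W_1(x_1)\otimes W_2(x_2)$. It is \emph{classical} if its outputs
commute. The finitely supported distributions on $\X$ form the set $\Pf(\X)$.

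The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\ldots$, and we set $\norm{X}:=s_1(X)$ and
$\norm{X}_u:=(\sum_is_i(X)^u)^{1/u}$ for $u>0$. The following facts can be found in \cite{Bhatia}.
First,
\begin{equation}\label{eq:sv}
s_i(AXB)\le\norm{A}\norm{B}s_i(X).
\end{equation}
Second, by Horn's inequality, $(s_i(XY))_i$ is log-majorized by $(s_i(X)s_i(Y))_i$. Hence
\begin{equation}\label{eq:horn}
\sum_is_i(XY)^u\le\sum_is_i(X)^us_i(Y)^u,\qquad u>0,
\end{equation}
and H\"older's inequality $\norm{XY}_u\le\norm{X}_v\norm{Y}_w$ holds for all positive $u,v,w$
with $1/u=1/v+1/w$. Third, for $A,B\ge0$ and $u\in(0,1]$,
\begin{equation}\label{eq:sub}
\Tr(A+B)^u\le\Tr A^u+\Tr B^u,\qquad \Tr A^u\le(\rk A)^{1-u}(\Tr A)^u .
\end{equation}
The first of these is Rotfel'd's inequality; see also \cite[Section III-B]{M}.

We use the minimax theorem in the following form \cite{Sion}. Let $f(x,y)$ be concave and
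continuous in $x$ on a compact convex set, and affine in $y$ on a convex set. Then
$\inf_y\max_xf=\max_x\inf_yf$.

A \emph{Gaussian matrix} has independent standard complex Gaussian entries, with
$\Ex|G_{ij}|^2=1$.

\begin{lemma}\label{lem:moments}
If $G$ is a Gaussian matrix with $k$ rows, and $\mathsf F$ is the flip operator, then
\begin{equation}\label{eq:wick}
\Ex\,G^*G=kI,\qquad \Ex\,(G^*G)^{\otimes2}=k^2I+k\mathsf F .
\end{equation}
If $Z\ge0$ is a random operator with $0<\Ex\Tr Z^2<\infty$, then
\begin{equation}\label{eq:moment}
\Ex\Tr Z^u\ge\frac{(\Ex\Tr Z)^{2-u}}{(\Ex\Tr Z^2)^{1-u}},\qquad u\in(0,1).
\end{equation}
\end{lemma}
\begin{proof}
The operator $G^*G$ is a sum of $k$ independent copies of $\pr{g}$, where $g$ is a Gaussian vector.
We have $\Ex\pr g=I$ and $\Ex\pr g^{\otimes2}=I+\mathsf F$, which gives \eqref{eq:wick}.
For \eqref{eq:moment}, write each eigenvalue of $Z$ as
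$z=(z^u)^{\frac1{2-u}}(z^2)^{\frac{1-u}{2-u}}$ and apply H\"older's inequality.
\end{proof}

Unless stated otherwise, we assume that $0<\alpha<1/2$. We use the notation
\begin{equation*}
r:=\frac{\alpha}{1-\alpha},\qquad h_d:=\sum_{i=1}^d\frac1i\le1+\log d .
\end{equation*}
Then $\alpha<r<1$, and $Q_\alpha^*(\rho\|\sigma)=\Tr(\rho^{1/2}\sigma^{1/r}\rho^{1/2})^\alpha$ is
homogeneous of degree $1-\alpha$ in $\sigma$.

\section{R\'enyi divergences below order one half}\label{sec:renyi}

\subsection{Comparison with the fidelity}

The inequality in the next lemma is the quantum form of the classical bound
$D_\alpha\ge rD_{1/2}$ \cite{vEH}. We will also need its equality case.

\begin{lemma}\label{lem:holder}
For $\rho\ge0$ and $\sigma\in\St(\hil)$,
\begin{equation}\label{eq:holder}
Q_\alpha^*(\rho\|\sigma)\le F(\rho,\sigma)^{2\alpha},
\end{equation}
with equality if and only if $\sigma^0\rho\sigma^0$ is a scalar multiple of $\sigma$.
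\end{lemma}
\begin{proof}
Both sides depend on $\rho$ only through $\sigma^0\rho\sigma^0$, so we may assume that $\sigma$ is
invertible and $\rho\ne0$. Let $X:=\rho^{1/2}\sigma^{1/2}$, $Y:=\sigma^{(1-2\alpha)/(2\alpha)}$,
and $F:=\norm{X}_1$. By \eqref{eq:horn} and the scalar H\"older inequality,
\begin{equation*}
Q_\alpha^*(\rho\|\sigma)=\sum_is_i(XY)^{2\alpha}
\le\sum_is_i(X)^{2\alpha}s_i(\sigma)^{1-2\alpha}\le F^{2\alpha}.
\end{equation*}
If $\rho=c\sigma$, then both sides of \eqref{eq:holder} are $c^\alpha$.

Conversely, equality in the second step gives $s_i(X)=Fs_i(\sigma)>0$ for all $i$. Since
$y\mapsto e^{2\alpha y}$ is strictly convex, equality in the first step and the log-majorization
give $s_i(XY)=s_i(X)s_i(Y)$. Thus $\Tr X^*XY^2=\sum_is_i(X^*X)s_i(Y^2)$. This is equality in von
Neumann's trace inequality, so $X^*X$ and $Y^2$ have a common eigenbasis in which both lists of
eigenvalues are decreasing \cite{Theobald}. Hence $\sigma^{1/2}\rho\sigma^{1/2}=X^*X=F^2\sigma^2$,
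that is, $\rho=F^2\sigma$.
\end{proof}

For a fixed pair of states, the two sides of \eqref{eq:holder} can be far apart. However, $\sigma$
can be replaced by a random operator that nearly attains the bound on average, for every $\rho$.

\begin{lemma}\label{lem:random}
Let $\sigma\in\St(\bC^d)$, let $G$ be a $d\times d$ Gaussian matrix, and let
\begin{equation*}
\hat\sigma:=\big(\sigma^{1/2}G\Lambda G^*\sigma^{1/2}\big)^r,\qquad
\Lambda:=\diag\big(1,2^{-1/r},\ldots,d^{-1/r}\big).
\end{equation*}
Then $\Ex\Tr\hat\sigma\le h_d$, and for every $\rho\ge0$,
\begin{equation}\label{eq:random}
\Ex\,Q_\alpha^*(\rho\|\hat\sigma)\ge\tfrac18F(\rho,\sigma)^{2\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
Let $g_i$ be the columns of $\sigma^{1/2}G$, so that $\Ex\norm{g_i}^2=1$ and
$\hat\sigma^{1/r}=\sum_ii^{-1/r}\pr{g_i}$. By \eqref{eq:sub} and Jensen's inequality,
$\Ex\Tr\hat\sigma\le\sum_ii^{-1}\Ex\norm{g_i}^{2r}\le h_d$.

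Let $f_i:=s_i(\rho^{1/2}\sigma^{1/2})$ and $F:=\sum_if_i=F(\rho,\sigma)$. By the singular value
decomposition and the unitary invariance of $G$,
\begin{equation*}
\Ex\,Q_\alpha^*(\rho\|\hat\sigma)=\Ex\sum_is_i(Y)^{2\alpha},\qquad
Y:=\diag(f_1,\ldots,f_d)\,G\Lambda^{1/2}.
\end{equation*}
For $m\le d$, let $Y_m$ and $G_m$ be the upper left $m\times m$ corners of $Y$ and $G$.
Both diagonal factors of $Y$ have decreasing entries, so \eqref{eq:sv} gives
\begin{equation}\label{eq:corner}
s_i(Y)\ge s_i(Y_m)\ge f_m\,m^{-1/(2r)}s_i(G_m),\qquad i\le m .
\end{equation}
By \eqref{eq:wick}, $\Ex\Tr G_m^*G_m=m^2$ and $\Ex\Tr(G_m^*G_m)^2=2m^3$. From \eqref{eq:moment}
and from the concavity of $y\mapsto y^\alpha$, respectively, we get
\begin{equation*}
\Ex\sum_{i\le m}s_i(G_m)^{2\alpha}\ge2^{\alpha-1}m^{1+\alpha},\qquad
\Ex\sum_{i\le m/8}s_i(G_m)^{2\alpha}\le(m/8)^{1-\alpha}m^{2\alpha}=8^{\alpha-1}m^{1+\alpha}.
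\end{equation*}
Since $y-y^3\ge1/3$ on $[1/2,1/\sqrt2]$, we have $2^{\alpha-1}-8^{\alpha-1}\ge1/3$.
Subtracting the two estimates, and using \eqref{eq:corner} with $\alpha/r=1-\alpha$, we obtain
\begin{equation*}
\frac1m\,\Ex\sum_{m/8<i\le m}s_i(Y)^{2\alpha}\ge\frac13f_m^{2\alpha}m^{2\alpha-1}.
\end{equation*}
Now sum over $m=1,\ldots,d$. On the left, the index $i$ receives total weight at most
$\sum_{i\le m<8i}1/m\le h_7<8/3$. On the right, $mf_m\le F$ and $2\alpha-1<0$. Therefore
\begin{equation*}
8\,\Ex\sum_is_i(Y)^{2\alpha}\ge\sum_{m:\,f_m>0}f_m(mf_m)^{2\alpha-1}\ge F^{2\alpha}.\qedhere
\end{equation*}
\end{proof}

\subsection{R\'enyi capacities}

Let $Q_\alpha^*(W,p)$ denote the maximum in \eqref{eq:chi}. For $0<\alpha\le1/2$, define
\begin{equation}\label{eq:Phi}
\Phi_\alpha(W,p):=\max_{\sigma\in\St(\hil)}\sum_xp(x)F(W(x),\sigma)^{2\alpha},\qquad
\chi_\alpha^F(W,p):=\frac1{\alpha-1}\log\Phi_\alpha(W,p).
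\end{equation}
Note that $\chi_{1/2}^F=\chi_{1/2}^*$. The fidelity is concave and $2\alpha\le1$, so
\eqref{eq:Phi} is a concave maximization. The minimax theorem gives
$\inf_p\Phi_\alpha(W,p)=\max_\sigma\inf_xF(W(x),\sigma)^{2\alpha}$, and hence
\begin{equation}\label{eq:radius}
\chi_{1/2}^*(W)=-2\log\max_\sigma\inf_xF(W(x),\sigma),\qquad
\sup_p\chi_\alpha^F(W,p)=r\chi_{1/2}^*(W).
\end{equation}

\begin{thm}\label{thm:oneshot}
For every $\alpha\in(0,1/2)$, every channel $W:\X\to\St(\bC^d)$, and every $p\in\Pf(\X)$,
\begin{align}
0&\le\chi_\alpha^*(W,p)-\chi_\alpha^F(W,p)\le\log(64h_d),\label{eq:oneshot1}\\
0&\le\chi_\alpha^*(W)-\frac{\alpha}{1-\alpha}\chi_{1/2}^*(W)\le\log(64h_d).\label{eq:oneshot2}
\end{align}
\end{thm}
\begin{proof}
Lemma \ref{lem:holder} gives $Q_\alpha^*(W,p)\le\Phi_\alpha(W,p)$. For the other direction, apply
Lemma \ref{lem:random} to a maximizer $\sigma$ in \eqref{eq:Phi}. By homogeneity and Jensen's
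inequality,
\begin{equation*}
\tfrac18\Phi_\alpha(W,p)\le\Ex\sum_xp(x)Q_\alpha^*(W(x)\|\hat\sigma)
\le Q_\alpha^*(W,p)\,\Ex(\Tr\hat\sigma)^{1-\alpha}\le Q_\alpha^*(W,p)\,h_d^{1-\alpha}.
\end{equation*}
As $8^{1/(1-\alpha)}\le64$, this proves \eqref{eq:oneshot1}. Taking the supremum over $p$ and using
\eqref{eq:radius}, we get \eqref{eq:oneshot2}.
\end{proof}

The term $\log h_d=\log\log d+O(1)$ is needed, with coefficient $1$, at every order below $1/2$.

\begin{prop}\label{prop:sharp}
For every $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ such that for every $d\ge2$, some
classical channel $W$ with finitely many inputs and output space $\bC^d$ satisfies
\begin{equation*}
\chi_\alpha^*(W)-\frac{\alpha}{1-\alpha}\chi_{1/2}^*(W)\ge\log\log d-C_\alpha .
\end{equation*}
\end{prop}
\begin{proof}
Let $L\ge0$ be the largest integer such that $D:=2^L$ satisfies $D+D^2\le d$. Then $d<6^{L+1}$.
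Regard $\bC^D\oplus\bC^{D^2}$ as a coordinate subspace of $\bC^d$. For each $j=0,\ldots,L$, split
the basis of $\bC^D$ into blocks of size $2^j$. An input is a triple $(j,P,y)$, where $P$ is the
projection onto a block of size $2^j$ and $y$ is a basis vector of $\bC^{D^2}$. Define
\begin{equation*}
W(j,P,y):=4^{-j}P+(1-2^{-j})\pr y .
\end{equation*}
Every output has fidelity $D^{-1/2}$ with the maximally mixed state on $\bC^D$. Hence
$\chi_{1/2}^*(W)\le\log D$ by \eqref{eq:radius}.

Let $p$ choose $j$ uniformly, and then $P$ and $y$ uniformly. Fix $\sigma\in\St(\bC^d)$ and put
$\tau:=\sigma^{1/r}$, so that $\Tr\tau\le\Tr\tau^r=1$. By \eqref{eq:sub},
\begin{equation}\label{eq:twoterms}
Q_\alpha^*(W(j,P,y)\|\sigma)\le4^{-j\alpha}\Tr(P\tau P)^\alpha+\langle y,\tau y\rangle^\alpha .
\end{equation}
The last term has mean at most $D^{-2\alpha}$.

For the first term, let $t_1\ge\ldots\ge t_D$ be the eigenvalues of the compression of $\tau$ to
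$\bC^D$. They satisfy $\sum_it_i^r\le1$ by \eqref{eq:sv}. Write the compression as
$\sum_{m=0}^L\tau_m$, where $\tau_m$ is the part of its spectral decomposition with
$2^m\le i<2^{m+1}$. The numbers $u_m:=2^mt_{2^m}^r$ satisfy $\sum_mu_m\le2$, by the monotonicity
of $t_i$. For fixed $j$, the mean of $P$ is $2^j/D$ times the identity of $\bC^D$, and
$\rk P\tau_mP\le2^{\min\{j,m\}}$. Thus \eqref{eq:sub} and Jensen's inequality give
\begin{align*}
4^{-j\alpha}\,\Ex_P\Tr(P\tau_mP)^\alpha
&\le4^{-j\alpha}\,2^{(1-\alpha)\min\{j,m\}}\big(2^{j+m}t_{2^m}/D\big)^\alpha\\
&=D^{-\alpha}u_m^{1-\alpha}\cdot
\begin{cases}2^{-\alpha(j-m)},&j\ge m,\\ 2^{-(1-2\alpha)(m-j)},&j<m.\end{cases}
\end{align*}
The sum of the last factor over $j$ is at most a constant $c_\alpha$, and
$\sum_mu_m^{1-\alpha}\le2(L+1)^\alpha$. We apply subadditivity over $m$ and average
\eqref{eq:twoterms}. Since $\sigma$ was arbitrary, we find
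\begin{equation*}
Q_\alpha^*(W,p)\le2c_\alpha D^{-\alpha}(L+1)^{\alpha-1}+D^{-2\alpha}
\le c_\alpha'D^{-\alpha}(L+1)^{\alpha-1}.
\end{equation*}
Therefore $\chi_\alpha^*(W)\ge r\log D+\log(L+1)-(\log c_\alpha')/(1-\alpha)$. The assertion
follows from $L+1\ge\log d/\log6$.
\end{proof}

\subsection{The number of inputs}

For $1/2\le\alpha<1$, the function $Q_\alpha^*(\rho\|\cdot)$ is concave \cite{FL}. The capacity is
then determined by $\max_\sigma\inf_xQ_\alpha^*(W(x)\|\sigma)$, as in \cite{MO17}. Helly's theorem,
applied to the superlevel sets in $\St(\bC^d)$, shows that distributions with $|\supp p|\le d^2$
suffice in \eqref{eq:chi}. Below $1/2$ the question in \cite[Section III-C]{M} has a negative
answer.

\begin{prop}\label{prop:support}
Let $\X$ be the unit sphere of $\bC^d$, and let $W(x):=\pr x$. For every $\alpha\in(0,1/2)$ there
is a $d_\alpha$ such that for all $d\ge d_\alpha$ and all positive integers $m$,
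\begin{equation*}
\sup_{|\supp p|\le m}\chi_\alpha^*(W,p)<\chi_\alpha^*(W).
\end{equation*}
\end{prop}
\begin{proof}
For a Borel probability measure $\mu$ on $\X$, let
\begin{equation*}
Q(\mu):=\max\Big\{\int\langle x,\tau x\rangle^\alpha\,d\mu(x):\ \tau\ge0,\ \Tr\tau^r=1\Big\}.
\end{equation*}
This extends $p\mapsto Q_\alpha^*(W,p)$. It is weakly continuous, because the integrands form a
compact set of continuous functions. The finitely supported measures are dense, and those with at
most $m$ atoms form a compact set. Hence it suffices to prove that $Q(p)>Q(\mu_0)$ for every
$p\in\Pf(\X)$, where $\mu_0$ is the uniform measure.

Let $\tau$ be optimal for $\mu_0$, with eigenvalues $t_1\ge\ldots\ge t_d$. We first show that
$t_d=0$ when $d$ is large. The integral against $\mu_0$ is a constant multiple of
$f(t):=\Ex(\sum_it_iu_i)^\alpha$, where the $u_i$ are independent exponential variables of mean
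$1$. Comparison with $(1,0,\ldots,0)$ and Jensen's inequality give
\begin{equation}\label{eq:fbounds}
\Ex u_1^\alpha\le f(t)\le(\Tr\tau)^\alpha .
\end{equation}
Suppose that $t_d>0$. The Lagrange condition, Euler's identity, and $t_d\le d^{-1/r}$ yield
\begin{equation*}
\alpha^{-1}\partial_df(t)=f(t)\,t_d^{r-1}\ge d^{(1-r)/r}\,\Ex u_1^\alpha .
\end{equation*}
On the other hand, for $d\ge2$, the monotonicity and convexity of $y\mapsto y^{\alpha-1}$ give
\begin{equation*}
\alpha^{-1}\partial_df(t)=\Ex\,u_d\Big(\sum_{i\le d}t_iu_i\Big)^{\alpha-1}
\le\Ex\Big(\sum_{i<d}t_iu_i\Big)^{\alpha-1}\le(\Tr\tau/2)^{\alpha-1}\,\Ex u_1^{\alpha-1}.
\end{equation*}
By \eqref{eq:fbounds}, the last expression has a finite bound depending only on $\alpha$.
This is a contradiction for large $d$.

Now fix $p\in\Pf(\X)$. The continuous function $g(U):=\sum_xp(x)\langle Ux,\tau Ux\rangle^\alpha$
on the unitary group has Haar mean $Q(\mu_0)$, and its maximum is at most $Q(p)$. It remains to see
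that $g$ is not constant. Take $x_0\in\supp p$. Since $t_d=0$, there is a smooth curve of
unitaries $U_\ep$ with $\langle U_\ep x_0,\tau U_\ep x_0\rangle=t_1\sin^2\ep$. Along this curve,
the terms of $g$ that are positive at $\ep=0$ change by $O(\ep)$, and the other terms cannot fall
below their initial value $0$. The term of $x_0$ increases by an amount of order $\ep^{2\alpha}$.
As $2\alpha<1$, we get $g(U_\ep)>g(U_0)$ for small $\ep>0$.
\end{proof}

\section{Regularization theorems}\label{sec:reg}

\subsection{Classical-quantum channels}

To pass from Theorem \ref{thm:oneshot} to a single-letter formula, we need $\Phi_\alpha$ to be
multiplicative. The proof is based on Alberti's variational bound for the fidelity \cite{Alberti}.

\begin{lemma}\label{lem:mult}
Let $0<\alpha\le1/2$. If $W(x_0)$ is invertible for some $x_0\in\supp p$, then every maximizer in
\eqref{eq:Phi} is invertible. For arbitrary channels and input distributions,
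\begin{equation}\label{eq:mult}
\Phi_\alpha(W_1\otimes W_2,p_1\otimes p_2)=\Phi_\alpha(W_1,p_1)\,\Phi_\alpha(W_2,p_2).
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma$ be singular, and let $\sigma_\ep:=(1-\ep)\sigma+\ep I/\dim\hil$. For every $x$ we have
$F(W(x),\sigma_\ep)\ge\sqrt{1-\ep}\,F(W(x),\sigma)$. For $x_0$, the operator
$Z:=W(x_0)^{1/2}\sigma W(x_0)^{1/2}$ is singular, while
$W(x_0)^{1/2}\sigma_\ep W(x_0)^{1/2}\ge(1-\ep)Z+c\ep I$ for some $c>0$. Thus
$F(W(x_0),\sigma_\ep)\ge\sqrt{1-\ep}\,F(W(x_0),\sigma)+\sqrt{c\ep}$. For small $\ep$ this gain
exceeds the losses, which are $O(\ep)$, so $\sigma$ is not a maximizer.

Product states give the inequality $\ge$ in \eqref{eq:mult}. For the reverse inequality, we may
assume by continuity that all outputs are invertible. The Cauchy--Schwarz inequality gives
$F(\rho,\sigma)^2\le(\Tr\rho Y^{-1})(\Tr\sigma Y)$ for $Y>0$. Combined with H\"older's inequality,
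it shows that for any positive definite operators $Y_x$,
\begin{equation}\label{eq:dual}
\Phi_\alpha(W,p)\le\Big(\sum_xp(x)\big(\Tr W(x)Y_x^{-1}\big)^r\Big)^{1-\alpha}\,
\Big\|\sum_xp(x)Y_x\Big\|^\alpha .
\end{equation}
The right-hand side is multiplicative when the $Y_x$ are tensor products. So it is enough to find
$Y_x$ for which \eqref{eq:dual} is an equality.

Let $\sigma>0$ be a maximizer, let $F_x:=F(W(x),\sigma)$, and put
\begin{equation*}
Y_x:=F_x^{2\alpha-1}\,W(x)^{1/2}\big(W(x)^{1/2}\sigma W(x)^{1/2}\big)^{-1/2}W(x)^{1/2}.
\end{equation*}
Then $\Tr\sigma Y_x=F_x^{2\alpha}=(\Tr W(x)Y_x^{-1})^r$. The gradient of the objective in
\eqref{eq:Phi} at $\sigma$ is $\alpha\sum_xp(x)Y_x$, and it must be a multiple of $I$. Taking the
trace against $\sigma$ gives $\sum_xp(x)Y_x=\Phi_\alpha(W,p)I$. Hence the right-hand side of
\eqref{eq:dual} equals $\Phi_\alpha(W,p)$.
\end{proof}

\begin{thm}\label{thm:cq}
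For every $\alpha\in(0,1/2)$, every channel $W:\X\to\St(\bC^d)$, every $p\in\Pf(\X)$, and every
$n\ge1$,
\begin{align*}
0&\le\chi_\alpha^*(W^{\otimes n},p^{\otimes n})-n\chi_\alpha^F(W,p)\le\log\big(64(1+n\log d)\big),\\
0&\le\chi_\alpha^*(W^{\otimes n})-n\frac{\alpha}{1-\alpha}\chi_{1/2}^*(W)
\le\log\big(64(1+n\log d)\big).
\end{align*}
In particular, \eqref{eq:intro1} and \eqref{eq:intro2} hold.
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:oneshot} to $W^{\otimes n}$. The first line follows from \eqref{eq:mult}.
For the second we use $\chi_{1/2}^*(W^{\otimes n})=n\chi_{1/2}^*(W)$. Here $\ge$ follows from
\eqref{eq:mult} at $\alpha=1/2$, and $\le$ follows by inserting a product state in
\eqref{eq:radius}.
\end{proof}

\begin{cor}\label{cor:nonadd}
Let $0<\alpha<1/2$.
\begin{enumerate}
\item The identity \eqref{eq:add} holds for all $n$ if and only if \eqref{eq:Phi} has a maximizer
$\sigma$ such that $\sigma^0W(x)\sigma^0$ is a multiple of $\sigma$ for every $x\in\supp p$.
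Otherwise it fails for all large $n$.
\item If the states $W(x)$, $x\in\supp p$, are not all equal, and at least one of them is
invertible, then \eqref{eq:add} fails for all large $n$.
\item If $\X$ is finite, $W$ is not constant, and all its outputs are invertible, then
$\lim_n\frac1n\chi_\alpha^*(W^{\otimes n})<\chi_\alpha^*(W)$.
\end{enumerate}
\end{cor}
\begin{proof}
Product states give $\chi_\alpha^*(W^{\otimes n},p^{\otimes n})\le n\chi_\alpha^*(W,p)$.
By Theorem \ref{thm:cq}, equality therefore holds for all $n$ if
$\chi_\alpha^*(W,p)=\chi_\alpha^F(W,p)$, and it fails for all large $n$ otherwise. The equality
case of Lemma \ref{lem:holder} now gives the first assertion.

In the second assertion, every maximizer is invertible by Lemma \ref{lem:mult}. The criterion
would then force $W(x)=\sigma$ for all $x\in\supp p$.

For the third, choose $p$ attaining the supremum in \eqref{eq:radius}. Since $W$ is not constant,
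$\chi_\alpha^F(W,p)=r\chi_{1/2}^*(W)>0$, so the outputs on $\supp p$ are not all equal. By the
previous two paragraphs, $\chi_\alpha^*(W)\ge\chi_\alpha^*(W,p)>r\chi_{1/2}^*(W)$.
\end{proof}

For example, the binary symmetric channel with crossover probability $\delta\in(0,1/2)$ has
regularized capacity $-r\log\big(\frac12+\sqrt{\delta(1-\delta)}\big)$, because $\sigma=I/2$ is
optimal in \eqref{eq:radius} by symmetry and concavity. This is strictly below its single-copy
capacity $\chi_\alpha^*$. Note that $\sigma$ in \eqref{eq:chi} ranges over all quantum states,
also when $W$ is classical.

\begin{rem}
Theorem \ref{thm:oneshot} uses no product structure. For any sequence of channels $W_n$ with
outputs on $\hil^{\otimes n}$, it gives $\chi_\alpha^*(W_n)=r\chi_{1/2}^*(W_n)+O(\log n)$.
This covers the averaged channels of \cite{M}, as well as tensor powers of quantum channels with
entangled inputs.
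\end{rem}

\begin{rem}
Bounds on error exponents at rate $R\ge0$ are suprema of expressions of the form
$\frac{1-\alpha}{\alpha}(\chi_\alpha-R)$. Classically, the range $1/2\le\alpha<1$ gives the random
coding exponent, and the full range $0<\alpha<1$ gives the sphere packing exponent. For the
regularized sandwiched capacities the two ranges give the same value. Indeed, by
\eqref{eq:intro2}, the expression equals $\chi_{1/2}^*(W)-\frac{1-\alpha}{\alpha}R$ for
$\alpha\le1/2$, and this is largest at $\alpha=1/2$.
\end{rem}

\subsection{General bipartite states}

In this subsection we first allow any parameters $0<\alpha\le q<1$. For a vector
$v\in\hil_A\otimes\hil_B\otimes\hil_C$, let $v_A,v_C,v_{AB},\ldots$ be the marginals of $\pr v$.
We omit identity factors from local operators. Let
\begin{equation*}
E(v):=\norm{v_{AB}}_\alpha=\norm{v_C}_\alpha .
\end{equation*}
If $v$ is viewed as a matrix $\hat v$ with rows indexed by $AB$ and columns indexed by $C$, then
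$E(v)=\norm{\hat v}_{2\alpha}^2$, and the matrix of $(R_{AB}\otimes R'_C)v$ is
$R\hat vR'^{\,\mathsf T}$. For $\psi\ne0$, define
\begin{equation*}
\nu_{q,\alpha}(\psi):=\max\big\{E(\tau_B^{1/2}\psi):\ \tau\ge0,\ \Tr\tau^q=1\big\}.
\end{equation*}
If $K$ maps $\hil_B$ to any other space, then $(K\psi)_C$ depends on $K$ only through $K^*K$.
Hence
\begin{equation}\label{eq:K}
E(K\psi)\le\nu_{q,\alpha}(\psi)\norm{K^*K}_q .
\end{equation}

Put $s_0:=1/q-1$ and $T:=1/\alpha-1\ge s_0$. The letter $t$ will always stand for $T-s$. Define
\begin{equation}\label{eq:N}
N_{q,\alpha}(\psi):=\inf_{0<s<s_0}\;\inf_{\omega,\eta}\;\max_{\sigma\in\St(\hil_B)}
\big\langle\psi,(\omega^{-s}\otimes\sigma\otimes\eta^{-t})\psi\big\rangle ,
\end{equation}
where $\omega\in\St(\hil_A)$ and $\eta\in\St(\hil_C)$ are invertible. The inner maximum is the
operator norm of
\begin{equation*}
M(s,\omega,\eta):=\big((\omega_A^{-s/2}\otimes\eta_C^{-t/2})\psi\big)_B .
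\end{equation*}

\begin{thm}\label{thm:general}
For every non-zero $\psi\in\hil_A\otimes\hil_B\otimes\hil_C$ and all $0<\alpha\le q<1$,
\begin{equation*}
\lim_{n\to\infty}\nu_{q,\alpha}(\psi^{\otimes n})^{1/n}=N_{q,\alpha}(\psi).
\end{equation*}
\end{thm}
\begin{proof}
We omit the subscripts $q,\alpha$.

\emph{Upper bound.} Fix $s,\omega,\eta$ as in \eqref{eq:N}, and $\tau\ge0$ with $\Tr\tau^q=1$.
Then
\begin{equation*}
\tau^{1/2}\psi=\big((\omega\otimes\tau^q)^{s/2}\otimes\eta^{t/2}\big)v,\qquad
v:=\big(\omega^{-s/2}\otimes\tau^{(1-sq)/2}\otimes\eta^{-t/2}\big)\psi .
\end{equation*}
Both $\omega\otimes\tau^q$ and $\eta$ are states, and $\frac1{2\alpha}=\frac s2+\frac12+\frac t2$.
H\"older's inequality therefore gives $E(\tau^{1/2}\psi)\le\norm v^2$. Since $1-sq\ge q$ and
$\tau\le I$, we have $\Tr\tau^{1-sq}\le1$, so $\norm v^2\le\norm{M(s,\omega,\eta)}$.
Applying this to $\psi^{\otimes n},\omega^{\otimes n},\eta^{\otimes n}$ yields
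$\nu(\psi^{\otimes n})\le\norm{M(s,\omega,\eta)}^n$. Thus $\nu(\psi^{\otimes n})\le N(\psi)^n$.

\emph{Choice of a single-copy vector.} For the lower bound we may assume that $\psi_A$ and
$\psi_C$ are invertible. Indeed, restricting $\hil_A$ and $\hil_C$ to their supports does not
change $\nu$. It cannot decrease $N$, since states on the supports can be extended with an
arbitrarily small weight on the complements.

Fix $0<\delta<s_0/2$, and let $N_\delta\ge N(\psi)$ be the infimum in \eqref{eq:N} with $s$
restricted to $[\delta,s_0-\delta]$. On this interval $s,t\ge\delta$, and so
\begin{equation*}
(\dim\hil_B)\norm{M(s,\omega,\eta)}\ge\Tr M(s,\omega,\eta)
\ge\max\{\Tr\psi_A\omega^{-\delta},\Tr\psi_C\eta^{-\delta}\}.
\end{equation*}
The right-hand side diverges as $\omega$ or $\eta$ approaches a singular state. Hence $N_\delta$
is positive and is attained at some $(s,\omega,\eta)$, which we now fix.

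For $X,Y>0$ and $s'\in[\delta,s_0-\delta]$, with $t':=T-s'$, let
\begin{equation*}
g_\sigma(s',X,Y):=\langle\psi,(X\otimes\sigma\otimes Y)\psi\rangle\,
\big(\Tr X^{-1/s'}\big)^{s'}\big(\Tr Y^{-1/t'}\big)^{t'} .
\end{equation*}
This is the expression in \eqref{eq:N}, evaluated at the states proportional to $X^{-1/s'}$ and
$Y^{-1/t'}$. Thus $\max_\sigma g_\sigma$ has its minimum $N_\delta$ at
$z:=(s,\omega^{-s},\eta^{-t})$. Let $\Sigma$ be the compact convex set of maximizing states
$\sigma$ at $z$. By Danskin's theorem \cite{Danskin}, the derivative of $\max_\sigma g_\sigma$ at
$z$ in a direction $h$ is $\max_{\sigma\in\Sigma}Dg_\sigma(z)[h]$. This is non-negative for every
feasible direction $h$. As $Dg_\sigma(z)[h]$ is bilinear in $\sigma$ and $h$, the minimax theorem
provides a single $\sigma\in\Sigma$ with $Dg_\sigma(z)[h]\ge0$ for all feasible $h$.
With this $\sigma$, define the unit vector
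\begin{equation*}
\phi:=N_\delta^{-1/2}\big(\omega^{-s/2}\otimes\sigma^{1/2}\otimes\eta^{-t/2}\big)\psi .
\end{equation*}

For any self-adjoint $H$, the derivative of $\log g_\sigma$ at $z$, when $X$ moves in the
direction $\omega^{-s/2}H\omega^{-s/2}$, is $\Tr(\phi_A-\omega)H$. Both signs of $H$ are feasible,
and the same argument applies to $Y$. Therefore
\begin{equation}\label{eq:marginals}
\phi_A=\omega,\qquad\phi_C=\eta .
\end{equation}
Let $a:=-\Tr\omega\log\omega$ and $c:=-\Tr\eta\log\eta$. The derivative of $\log g_\sigma$ at $z$
with respect to $s'$ is $a-c$. So $a>c$ forces $s=\delta$, and $a<c$ forces $s=s_0-\delta$.
In all cases,
\begin{equation}\label{eq:slack}
s(c-a)-s_0\max\{c-a,0\}=-\delta|c-a| .
\end{equation}

\emph{Construction on many copies.} Fix $\ep>0$. Let $\Pi_A$ be the spectral projection of
$\omega^{\otimes n}$ for the interval $[e^{-n(a+\ep)},e^{-n(a-\ep)}]$, and define $\Pi_C$ in the
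same way from $\eta$ and $c$. Put $\xi:=(\Pi_A\otimes\Pi_C)\phi^{\otimes n}$.
By \eqref{eq:marginals} and the law of large numbers, $1/2\le\norm\xi^2\le1$ for large $n$.
Moreover, $\xi_A\le\Pi_A\omega^{\otimes n}\Pi_A$ and $\xi_C\le\Pi_C\eta^{\otimes n}\Pi_C$, so
\begin{equation*}
\Tr\xi_{BC}^2=\Tr\xi_A^2\le e^{-n(a-\ep)},\qquad\Tr\xi_C^2\le e^{-n(c-\ep)} .
\end{equation*}
Let $k:=\lceil e^{n(c-a)}\rceil$, let $G:\hil_B^{\otimes n}\to\bC^k$ be a Gaussian matrix, and let
$Z:=(G\xi)_C$. We have
$\Tr Z^2=\langle\xi^{\otimes2},((G^*G)^{\otimes2}\otimes\mathsf F_C)\xi^{\otimes2}\rangle$.
Hence \eqref{eq:wick} gives
\begin{equation*}
\Ex\Tr Z\ge k/2,\qquad
\Ex\Tr Z^2=k^2\Tr\xi_C^2+k\Tr\xi_{BC}^2\le2k^2e^{-n(c-\ep)},
\end{equation*}
and \eqref{eq:moment} gives
\begin{equation}\label{eq:low}
\Ex\,E(G\xi)^\alpha=\Ex\Tr Z^\alpha\ge\tfrac18\big(k\,e^{nT(c-\ep)}\big)^\alpha .
\end{equation}

To bound the same mean from above, put $K:=G(\sigma^{1/2})^{\otimes n}$. Then
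\begin{equation*}
G\xi=N_\delta^{-n/2}\big(\Pi_A(\omega^{-s/2})^{\otimes n}\otimes
\Pi_C(\eta^{-t/2})^{\otimes n}\big)K\psi^{\otimes n}.
\end{equation*}
By \eqref{eq:sv} and \eqref{eq:K},
\begin{equation*}
E(G\xi)\le N_\delta^{-n}e^{n(sa+tc+T\ep)}\,\nu(\psi^{\otimes n})\norm{K^*K}_q .
\end{equation*}
The operator $K^*K$ is a sum of $k$ positive rank-one operators, each of mean trace $1$.
By \eqref{eq:sub} and Jensen's inequality, $\Ex\Tr(K^*K)^q\le k$. Since $\alpha\le q$, it follows
that $\Ex\norm{K^*K}_q^\alpha\le k^{\alpha/q}$. Comparing with \eqref{eq:low}, and using $T-t=s$,
we obtain
\begin{equation*}
\nu(\psi^{\otimes n})\ge8^{-1/\alpha}N_\delta^n\,e^{ns(c-a)-2nT\ep}\,k^{-s_0}.
\end{equation*}
Finally, $\frac1n\log k\to\max\{c-a,0\}$, so \eqref{eq:slack} yields
\begin{equation*}
\liminf_{n\to\infty}\frac1n\log\nu(\psi^{\otimes n})\ge\log N(\psi)-\delta|c-a|-2T\ep .
\end{equation*}
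We have $|c-a|\le\log\max\{\dim\hil_A,\dim\hil_C\}$, so we may let $\ep$ and $\delta$ tend to $0$.
\end{proof}

For a bipartite state, let
$I_\alpha^*(A;B)_\rho:=\inf_{\sigma}D_\alpha^*(\rho_{AB}\|\rho_A\otimes\sigma_B)$.
For the state $\sum_xp(x)\pr x\otimes W(x)$ this is $\chi_\alpha^*(W,p)$.

\begin{cor}\label{cor:bipartite}
Let $0<\alpha<1/2$, and let $\psi$ be a purification of $\rho\in\St(\hil_A\otimes\hil_B)$. Then
\begin{align*}
\lim_{n\to\infty}\frac1nH_\alpha^*(A^n|B^n)_{\rho^{\otimes n}}&=r\log N_{r,\alpha}(\psi),\\
\lim_{n\to\infty}\frac1nI_\alpha^*(A^n;B^n)_{\rho^{\otimes n}}
&=-r\log N_{r,\alpha}\big(\rho_A^{1/(2r)}\psi\big).
\end{align*}
The first limit is the expression in \eqref{eq:intro3}.
\end{cor}
\begin{proof}
The substitution $\tau=\sigma^{1/r}$ in \eqref{eq:def} gives
$H_\alpha^*(A|B)_\rho=r\log\nu_{r,\alpha}(\psi)$ and
$I_\alpha^*(A;B)_\rho=-r\log\nu_{r,\alpha}(\rho_A^{1/(2r)}\psi)$.
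Apply Theorem \ref{thm:general} with $q=r$, for which $s_0=1/\alpha-2$.
\end{proof}

\begin{rem}\label{rem:example}
By Theorems \ref{thm:oneshot} and \ref{thm:cq}, regularization changes $\chi_\alpha^*(W,p)$ by at
most $\log\log d+O(1)$. When $A$ is quantum, the change can be of order $\log d$. The following
example adapts the mechanism that makes the maximal rank of matrix spaces supermultiplicative
\cite{LQWD}. Let $0<\alpha<1/2$ and $q=r$, and consider
\begin{equation*}
\psi:=\sum_{i=1}^m|i\rangle_A|i,1\rangle_B|0\rangle_C
+m^{-1/2}\sum_{i=1}^m|0\rangle_A|i,2\rangle_B|i\rangle_C .
\end{equation*}
If $\tau_1,\tau_2$ are the two diagonal blocks of $\tau$, then
$(\tau^{1/2}\psi)_C=(\Tr\tau_1)\oplus m^{-1}\tau_2^{\mathsf T}$. When $\Tr\tau^r=1$, we have
$\Tr\tau_1\le1$ and $\Tr\tau_2^\alpha\le m^{1-\alpha/r}=m^\alpha$. Thus
$\nu_{r,\alpha}(\psi)^\alpha\le2$.

On two copies, let $\tau$ be the projection onto $m^{-1/2}\sum_i|i,1\rangle|i,2\rangle$.
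The resulting marginal on $C^2$ has $m$ eigenvalues equal to $m^{-2}$, so
$\nu_{r,\alpha}(\psi^{\otimes2})^\alpha\ge m^{1-2\alpha}$. For $\rho:=\psi_{AB}/\norm\psi^2$, we
conclude that
\begin{equation*}
H_\alpha^*(A^2|B^2)_{\rho^{\otimes2}}-2H_\alpha^*(A|B)_\rho
\ge\frac{(1-2\alpha)\log m-\log4}{1-\alpha}.
\end{equation*}
The same lower bound holds for
$2I_\alpha^*(A;B)_{\rho'}-I_\alpha^*(A^2;B^2)_{\rho'^{\otimes2}}$, where $\rho'$ is purified by
the unit vector $\psi'$ proportional to $\psi_A^{(\alpha-1)/2}\psi$. Indeed, $\rho'_A$ is
proportional to $\psi_A^\alpha$, so $(\rho'_A)^{1/(2r)}\psi'$ is proportional to $\psi$.
\end{rem}

\begin{rem}
The case $q=\alpha\in(0,1)$ of Theorem \ref{thm:general} has a separate meaning. By
\eqref{eq:sub}, the maximum defining $\nu_{\alpha,\alpha}$ is attained at a rank-one $\tau$.
Let $(v_i)$ be an orthonormal basis of a subspace $\mathcal L\subseteq\hil_A\otimes\hil_C$, and let
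$\psi:=\sum_iv_i\otimes|i\rangle_B$. Then $\frac{\alpha}{1-\alpha}\log\nu_{\alpha,\alpha}(\psi)$
is the largest R\'enyi $\alpha$-entropy of entanglement of a unit vector in $\mathcal L$.
The corresponding maximum over $\mathcal L^{\otimes n}$ therefore grows at the single-letter rate
$\frac{\alpha}{1-\alpha}\log N_{\alpha,\alpha}(\psi)$.
\end{rem}

\end{document}
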